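# Conditional Risk Minimization with a Growing History

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the kernel estimator of the conditional risk proposed by Zimin and Lampert when the history length grows with the sample, so that the target becomes the risk given the entire past. For the Gaussian kernel, we show that no preset schedule of growing history lengths and vanishing bandwidths is consistent for all β-mixing processes with smooth, positive densities. One change repairs the estimator: before computing the weights, perturb the current history by noise drawn from the kernel itself. The result is consistent for every stationary process on $[0,1]^k$, without mixing, density or continuity assumptions. Every other fixed multiple of this noise level fails. For $N$ samples, history length $d$ and bandwidth $b$, consistency has a sharp threshold at $bN^{1/(kd)}=1/\sqrt{2\pi e}$.

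## 1 Introduction

A standard way to act on dependent data is to find past situations that resemble the present one and to do what would have worked after them. A classifier on a video stream, for example, can give more weight to frames that followed scenes like the current one. Zimin and Lampert (2015) turned this into a learning principle. They weight each training point by the kernel similarity between the $d$ observations before it and the $d$ most recent ones. For fixed $d$, and under mixing and regularity assumptions, they prove that the weighted loss converges to the risk conditioned on $d$ observations.

The risk that a learner actually faces is conditioned on everything it has seen. The obvious way to reach it is to let $d$ grow, a possibility that Zimin and Lampert mention without analyzing it. We ask whether one schedule of history lengths and bandwidths can serve all the processes covered by their theory. One would expect any sufficiently slow schedule to work.

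There are two obstacles. The first is familiar: long histories have few close matches. The second persists when matches are plentiful. Kernel weights are the posterior probabilities in a model where the current history is a noisy copy of an earlier one, but the current history contains no such noise. Over a long window this mismatch accumulates, and very rare stretches of the sample can take most of the weight. The remedy is to add the missing noise.

We prove the following:

- **universal consistency** for the full-history risk when the added noise matches the kernel, together with a **finite sample bound** for arbitrary sequences;
- **inconsistency at every other noise level**, including that of the original estimator, on processes that satisfy the assumptions of Zimin and Lampert for every $d$;
- a **sharp threshold** relating sample size, history length and bandwidth.

## 2 Risk minimization

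We observe $z_1^N=(z_1,\dots,z_N)$ from a stationary process $(z_i)_{i\in\mathbb Z}$ with values in $\mathcal Z=[0,1]^k$. Let $\mathcal F_i$ be the σ-algebra generated by $(z_j)_{j\le i}$. We are given a hypothesis class $\mathcal H$, taken countable to avoid measurability questions, and a measurable loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$. The *conditional risk*, and the *excess risk* of a learned hypothesis $h_N$, are

$$R_N(h)=\mathbb E[\ell(h,z_{N+1})\mid z_1^N],\qquad \mathcal E_N=R_N(h_N)-\inf_{h\in\mathcal H}R_N(h).$$

The coefficient $\beta(j)$ is the total variation distance between the joint law of $(z_{-\infty}^0,z_j^\infty)$ and the product of its two marginals. We call a stationary process *regular* if $\beta(j)\to0$ and every block $z_1^m$ has a strictly positive $C^\infty$ density on $\mathcal Z^m$. A regular process meets the process assumptions of both theorems of Zimin and Lampert, for every history length.

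## 3 Related work

The closest work is that of Zimin and Lampert (2015), whose estimator we analyze. Kuznetsov and Mohri (2015) and Zimin and Lampert (2017, 2018) treat the full-history risk through discrepancies between conditional distributions, which must be estimated or bounded. Linton and Sancetta (2009) and Hong and Linton (2016) study local averaging with infinitely many lags under smoothness conditions on the dependence on the past.

Some procedures are known to work for all stationary ergodic processes. Morvai, Yakowitz and Algoet (1997) estimate the conditional law consistently in probability by quantizing and searching for exact recurrences. Biau et al. (2010) attain the optimal long-run square loss by aggregating an infinite array of kernel estimators, indexed by history length and bandwidth. Neither result determines the behavior of a single kernel estimator with a growing history. Almost sure convergence at individual times is impossible for any method, and even partitioning estimates with fixed memory can fail in integrated error (see Györfi, Morvai and Yakowitz, 1998).

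Several ideas below come from elsewhere. Perturbing the observed data by kernel noise is the device of noisy approximate Bayesian computation (Fearnhead and Prangle, 2012; Dean et al., 2014), where the comparison samples are simulated from a model. Our comparison samples are overlapping pieces of the trajectory that also supplies the query. Lemma 1(b) plays the role of the first condition of Stone (1977).

Our counterexample is related to hubs in high-dimensional data (Radovanović et al., 2010) and to the failure of nearest neighbors in infinite dimension (Cérou and Guyader, 2006). Here it must also be stationary, mixing and smooth. The threshold is a freezing transition of the kind found in the random energy model. For independent samples, related transitions appear in importance sampling (Chatterjee and Diaconis, 2018) and kernel density estimation (Biroli and Mézard, 2024).

## 4 Results

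Write $D=kd$, $n=N-d$ and $X_i=z_{i-d+1}^i\in[0,1]^D$. Let $K_b$ denote the density of $\mathcal N(0,b^2I)$ in the relevant dimension.

**Definition 1.** Let $\xi_1,\xi_2,\dots$ be independent standard Gaussian vectors, independent of the process. The estimator with *noise level* $\sigma\ge0$ uses the query $U_N=X_N+\sigma b\xi_N$ and is

$$\hat R_N(h)=\sum_{i=d}^{N-1}W_i\,\ell(h,z_{i+1}),\qquad W_i=\frac{K_b(U_N-X_i)}{\sum_{j=d}^{N-1}K_b(U_N-X_j)}.$$

The hypothesis $h_N$ minimizes $\hat R_N$, up to $1/N$ if no minimizer exists.

For $\sigma=0$ this is the estimator of Zimin and Lampert with the squared exponential kernel. We usually drop the index from $U_N$ and $\xi_N$.

**Definition 2.** A *schedule* is a deterministic sequence $(d,b)=(d_N,b_N)$ with $d_N<N$, $d_N\to\infty$ and $b_N\to0$. We put

$$\theta_N=b_NN^{1/(kd_N)},\qquad \theta_*=(2\pi e)^{-1/2}.$$

**Definition 3.** Let $\mu$ be the law of $z_1$. The class $\mathcal H$ is *compatible* with the process if one of the following holds.

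1. The functions $\ell(h,\cdot)$ form a totally bounded set in the supremum norm.
2. They have finite $L_1(\mu)$ bracketing numbers at every scale, and the law of $z_1$ given $\mathcal F_0$ is almost surely absolutely continuous with respect to $\mu$.

The first case puts no condition on the process and includes all finite classes. The second includes countable VC classes, which have finite bracketing numbers (Adams and Nobel, 2010), on any stationary finite-state hidden Markov process.

**Theorem 1.** *Let $\sigma=1$ and let the schedule satisfy $\liminf\theta_N>\theta_*$. For every stationary process and every compatible class,*

$$\mathbb E\sup_{h\in\mathcal H}|\hat R_N(h)-R_N(h)|\to0,\qquad\text{and hence}\qquad \mathbb E\,\mathcal E_N\to0.$$

For example, every schedule with $Nb^{kd}\ge1$ works. The next result is a finite sample bound that does not even need stationarity. For measurable $f:\mathcal Z\to[0,1]$, put

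$$y_i=f(z_{i+1}),\qquad w_i(u)=K_b(u-X_i),\qquad \hat y_i(u)=\frac{\sum_{j=d}^{i-1}w_j(u)y_j}{\sum_{j=d}^{i-1}w_j(u)},$$

with $\hat y_d=0$. When $f=\ell(h,\cdot)$, we have $\hat y_N(U_N)=\hat R_N(h)$.

**Theorem 2.** *Let $\sigma=1$.*

*(a) For fixed $d$ and $b$, every sequence in $\mathcal Z$ and every measurable $\varphi:\mathbb R^D\to[0,1]$,*

$$\sum_{i=d}^N\mathbb E_\xi\Big[(\hat y_i(U_i)-y_i)^2-(\varphi(U_i)-y_i)^2\Big]\le\Big(1+\frac1{b\sqrt{2\pi}}\Big)^{D}(1+\log N).$$

*(b) Let the schedule be constant on each interval $[2^j,2^{j+1})$, with $Nb^D/\log N\to\infty$. For every stationary ergodic process and every class satisfying case 1 of Definition 3, almost surely*

$$\frac1N\sum_{i=2}^{N}\ell(h_i,z_{i+1})\to\mathbb E\inf_{h}\mathbb E[\ell(h,z_1)\mid\mathcal F_0].$$

The limit in (b) is the smallest long-run loss attainable with knowledge of the process (Algoet, 1994). Thus a single kernel estimator is universally optimal, without aggregation.

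We now show that the noise is needed, and at exactly this level. Let $z^{(1)}$ be the first coordinate of $z$, and let $A=\{z\in\mathcal Z:z^{(1)}>1/2\}$.

**Theorem 3.** *Let $\sigma\ne1$ and let the schedule satisfy $\limsup\theta_N>0$. Let $\mathcal H$ consist of the two predictions "$z\in A$" and "$z\notin A$", with the 0/1 loss. For every $\delta\in(0,1)$ there is a regular process with*

$$\limsup_{N\to\infty}\mathbb E\,\mathcal E_N\ge1-\delta.$$

**Theorem 4.** *Let $\sigma\ge0$ and let the schedule satisfy $\liminf\theta_N<\theta_*$. For i.i.d. uniform observations there is a finite class with $\limsup\mathbb E\,\mathcal E_N>0$.*

Every schedule falls under Theorem 3 or Theorem 4, which answers our question.

**Corollary 1.** *For $\sigma\ne1$, and in particular for the original estimator, no schedule is consistent for all regular processes and finite classes.*

We begin the proofs with two auxiliary results. When $\sigma=1$, the function $w_N$ is the conditional density of $U$ given the whole trajectory. So for every integrable or nonnegative $\Phi(u)$, possibly depending on the trajectory,

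$$\mathbb E\,\Phi(U)=\int\mathbb E[w_N(u)\Phi(u)]\,du.\tag{1}$$

For each fixed $u$ the sequence $w_i(u)$ is stationary. This observation replaces mixing.

**Lemma 1.** *Let $\sigma=1$ and $S(u)=\sum_{i=d}^Nw_i(u)$.*

*(a) For every probability density $q$ on $\mathbb R^D$ and $\delta>0$, we have $\mathbb P[S(U)\le\delta nq(U)]\le\delta$.*

*(b) Let $G_i(u)$ be a fixed bounded, nonnegative, measurable function of $u$ and of the trajectory shifted by $i$. Then*

$$\Big\|\frac1{S(U)}\sum_{i=d}^Nw_i(U)G_i(U)\Big\|_2\le2\|G_N(U)\|_2 .$$

*Proof.* (a) Fix $u$ and let $S_i=w_{i-n}+\dots+w_i$, so that $S_N=S$. For $t\ge0$,

$$\sum_{i=0}^nw_i\,\mathbb I[S_i\le t]\le t,$$

because the sum is at most $S_i$ for the last index $i$ that contributes. By stationarity, $\mathbb E[w_N\mathbb I[S\le t]]\le t/n$. Take $t=\delta nq(u)$ and apply (1).

(b) The maximal ergodic theorem states that a stationary integrable sequence $(v_i)$ satisfies $\mathbb E[v_N;\ \sup_{j\ge0}(v_{N-j}+\dots+v_N)>0]\ge0$. Let $G^*(u)$ be the supremum over $j\ge0$ of the $w$-weighted averages of $G_{N-j},\dots,G_N$. Applying the theorem to $v_i=w_i(G_i-t)$ and using (1) gives

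$$t\,\mathbb P[G^*(U)>t]\le\mathbb E[G_N(U);\ G^*(U)>t].$$

Integration over $t>0$ gives $\frac12\|G^*(U)\|_2^2\le\mathbb E[G_N(U)G^*(U)]$. The Cauchy–Schwarz inequality finishes the proof. ∎

Let $r_i=\mathbb E[y_i\mid\mathcal F_i]$. The errors $y_i-r_i$ are martingale differences, but their weights depend on the later query. The next proof handles this by replacing each error with an average of errors in its own future.

**Lemma 2.** *Let $\sigma=1$. For every stationary process, positive probability density $q$, number $0<M\le n$ and measurable $\varphi:\mathbb R^D\to[0,1]$,*

$$\|\hat y_N(U)-r_N\|_2\le3\|\varphi(U)-r_N\|_2+2\,\mathbb P[K_b(b\xi)>Mq(U)]^{1/2}+4(M/n)^{1/4}.$$

*Proof.* Fix $u$, and put

$$\tau=\sqrt{M/n},\qquad T=\tau nq(u),\qquad a_i=\frac{w_i}{T}\,\mathbb I[w_i\le Mq(u)].$$

Then $0\le a_i\le\tau\le1$. Define

$$g_i=\sum_{j\ge i}(y_j-r_j)\,a_j\prod_{t=i}^{j-1}(1-a_t).$$

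The coefficient of $y_j-r_j$ is $\mathcal F_j$-measurable and lies in $[0,\tau]$, and the coefficients sum to at most one. Hence $|g_i|\le1$ and $\mathbb E[g_{i+1}^2\mid\mathcal F_i]\le\tau/4$. Moreover,

$$a_i(y_i-r_i)=g_i-g_{i+1}+a_ig_{i+1}.$$

Let $G_i=|g_{i+1}|+\mathbb I[w_i>Mq(u)]+|r_i-\varphi(u)|$. Multiplying the last identity by $T$ and telescoping, we obtain

$$\Big|\sum_{i=d}^{N-1}w_i(y_i-\varphi)\Big|\le2T+\sum_{i=d}^{N-1}w_iG_i.$$

Also $w_N|\hat y_N-\varphi|\le w_N\le T+w_NG_N$. Adding the two bounds, dividing by $S$ and using $|\hat y_N-\varphi|\le1$ gives

$$|\hat y_N-\varphi|\le\min\{1,3T/S\}+\frac1S\sum_{i=d}^Nw_iG_i.$$

Now set $u=U$. Lemma 1(a) gives $\mathbb P[3T/S\ge t]\le3\tau/t$, so the first term has second moment at most $6\tau$. The second term has norm at most $2\|G_N(U)\|_2$ by Lemma 1(b). Since $w_N(u)$ is $\mathcal F_N$-measurable, (1) gives $\|g_{N+1}(U)\|_2\le\sqrt\tau/2$. Finally $w_N(U)=K_b(b\xi)$. The claim follows from the triangle inequality and $\sqrt6+1<4$. ∎

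*Proof of Theorem 1.* Choose $\theta$ with $\theta_*<\theta<\liminf\theta_N$ and put $M=(\theta/b)^D$. The assumptions force $d=o(\log N)$, so $M/n\sim(\theta/\theta_N)^D\to0$. Take

$$q(u)=(1+2\sqrt b)^{-D}\exp\big(-\operatorname{dist}_1(u,[0,1]^D)/\sqrt b\big),$$

where $\operatorname{dist}_1$ is the $\ell_1$ distance. This is a probability density, and

$$0\le-\log q(U)\le2D\sqrt b+\sqrt b\,\|\xi\|_1=o_P(D).$$

Since $|\xi|^2/D\to1$ in probability, $\log K_b(b\xi)=D\log(\theta_*/b)+o_P(D)$. Thus the last two terms in Lemma 2 vanish.

By martingale convergence and the density of Lipschitz functions in $L_2$, the variable $r_N$ is within any given $\varepsilon$ of a $[0,1]$-valued Lipschitz function of the last $m$ observations. Neither $m$ nor the function depends on $N$. Extend it to $\mathbb R^{km}$ and use it as $\varphi$ once $d\ge m$. Then $\|\varphi(U)-r_N\|_2\le\varepsilon+O(b)$.

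Stationarity and martingale convergence also give $\|r_N-\mathbb E[y_N\mid z_1^N]\|_2\to0$. This proves convergence for each measurable $f:\mathcal Z\to[0,1]$.

Both $\hat R_N$ and $R_N$ integrate the loss against probability measures. In case 1 of Definition 3, uniformity therefore follows from a finite cover. In case 2, apply the result to the endpoints of finitely many brackets of size $\varepsilon$. Let $p_N$ be the $\mu$-density of $z_{N+1}$ given $\mathcal F_N$. For any $L$, the conditional widths of all brackets given $z_1^N$ are simultaneously at most

$$L\varepsilon+\mathbb E\Big[\int p_N\,\mathbb I[p_N>L]\,d\mu\ \Big|\ z_1^N\Big].$$

The mean of the last term does not depend on $N$ and vanishes as $L\to\infty$. Let $N\to\infty$, then $\varepsilon\to0$, then $L\to\infty$. In both cases we conclude with $\mathcal E_N\le2\sup_h|\hat R_N(h)-R_N(h)|+1/N$. ∎

*Proof of Theorem 2.* (a) For each $u$ we use a weighted form of the follow-the-leader analysis for the square loss (Cesa-Bianchi and Lugosi, 2006). Put

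$$S_i=\sum_{j=d}^iw_j,\qquad V_i=\min_c\sum_{j=d}^iw_j(c-y_j)^2,$$

with $S_{d-1}=V_{d-1}=0$. The update formula for a weighted variance is $V_i-V_{i-1}=w_i(1-w_i/S_i)(\hat y_i-y_i)^2$. With $\bar w(u)=\max_{x\in[0,1]^D}K_b(u-x)$, it follows that

$$\sum_{i=d}^Nw_i\big[(\hat y_i-y_i)^2-(\varphi-y_i)^2\big]\le\sum_{i=d}^N\frac{w_i^2}{S_i}\le\int_0^{N\bar w}\min\{1,\bar w/s\}\,ds=\bar w(1+\log N).$$

Integrate over $u$. The function $w_i$ is the density of $U_i$, and $\int\bar w=(1+1/(b\sqrt{2\pi}))^D$.

(b) Fix $f$, and take $\varphi$ as in the proof of Theorem 1. Apply (a) to all times from $d$ to $2^{j+1}$, using throughout the parameters of the interval $[2^j,2^{j+1})$. The right side is $o(2^j)$, and so is the cost of replacing $\varphi(U_i)$ by $\varphi(X_i)$.

Next remove $\mathbb E_\xi$, and replace $y_i$ by $r_i$ in both squares. Each operation changes the sum by a martingale with bounded increments. By Azuma's inequality and the Borel–Cantelli lemma, these changes are almost surely $o(2^j)$. The ergodic theorem now gives

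$$\limsup_j\,2^{-j-1}\sum_{2^j\le i<2^{j+1}}(\hat y_i(U_i)-r_i)^2\le\varepsilon^2 .$$

Since $\varepsilon$ is arbitrary, the estimation errors tend to zero in Cesàro mean. A finite cover makes this uniform in $h$. Thus the average of $\mathbb E[\ell(h,z_{i+1})\mid\mathcal F_i]$, evaluated at $h=h_i$, differs by $o(1)$ from the average of its infimum over $h$. The martingale strong law and the ergodic theorem complete the proof. ∎

The process in Theorem 3 is built in stages. Call a process *simple* if it has a stationary, finite-valued, finitely dependent hidden process $(s_i)$, given which the $z_i$ are independent with smooth positive densities $g_{s_i}$. Each stage plants rare stretches that attract the kernel at one sample size, while barely changing the law of short blocks.

**Lemma 3.** *Let $\sigma\ne1$. Suppose that $\theta_N\ge\theta_0$ for infinitely many $N$, where $0<\theta_0\le1$, and put $\gamma=(\theta_0/1000)^2$. Let $P$ be simple with $P[z_1\in[0,\gamma]^k]\ge3/4$. For all $m\ge1$ and $\varepsilon\in(0,1)$ there are $N>m$ and a simple process $P'$ such that:*

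1. *the densities of $z_1^m$ under $P$ and $P'$ differ by at most $\varepsilon$ in $C^m$ norm;*
2. *every β-coefficient of the hidden process increases by at most $\varepsilon$;*
3. *under $P'$, at time $N$, we have $\sum_iW_i\,\mathbb I[z_{i+1}\in A]>1/2$ with probability at least $1-\varepsilon$.*

*Proof.* All limits are taken along the given values of $N$, and "whp" means with probability tending to one. Choose $\Lambda$ with $1/\Lambda\le g_s\le\Lambda$ for all $s$. Choose a smooth positive density $\nu$ with

$$\int_A\nu\ge0.9,\qquad(2\Lambda)^{3/2}\int\sqrt\nu<\varepsilon/10.$$

A narrow bump in $A$ plus a small constant will do.

*Construction.* We obtain *episodes* of length $L$ and rate $\rho$ as follows. Mark each integer independently with probability $\rho$. At every mark with no mark among its $L-1$ predecessors, start an episode of $L$ consecutive times. Episodes are disjoint.

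A process obtained by labeling the episodes independently is $2L$-dependent, and its β-coefficients are at most $4L\rho$. Indeed, erasing all marks up to time 0 makes its future independent of its past, and changes that future with probability at most $2L\rho$.

We add two such layers to the hidden process, independent of it and of each other.

- *Signs.* Take episodes of length $m+1$ and rate $\varepsilon/(8(m+1))$. On each, draw signs $\eta_i=\pm1$ uniformly, subject to their product being 1. Elsewhere put $\eta_i=0$.
- *Traps.* Take episodes of length $3d$ and rate $\rho=e^{-cd}$, with $c\in(0,1]$ fixed in Step 1. The middle $d$ times of each are *decoys*, and the other $2d$ are *guards*. All remaining times are *ordinary*.

Let $\omega(z)=\cos(z^{(1)}/b)$ and

$$g^\alpha_{s,\eta}=g_s\cdot\Big(1+\alpha\eta\Big(\omega-\int g_s\omega\Big)\Big),\qquad a=\tfrac14e^{-1/2},\qquad a'=\tfrac14e^{-\sigma^2/2}.$$

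Under $P'$, ordinary times emit from $g^a_{s_i,\eta_i}$, decoys from $g^{a'}_{s_i,\eta_i}$, and guards from $\nu$. The first two kinds of density lie between $1/(2\Lambda)$ and $2\Lambda$. Thus $P'$ is simple.

Claim 2 holds for large $N$, because β-coefficients are subadditive over independent processes and $d\rho\to0$.

For claim 1, note that $m$ consecutive times contain no whole sign episode. Given the episode positions, the nonzero signs at these times are independent and uniform, so averaging over them turns each $g^\alpha_{s,\eta}$ into $g_s$. The block density therefore changes only when a guard is present. This has probability $O(d\rho)\to0$, and the conditional density is then a mixture of products of the fixed smooth functions $g_s$ and $\nu$.

It remains to prove claim 3. Let $F_{\alpha,\tau}$ be the density of $X+\tau b\xi$, where $X$ is a block of length $d$ generated with emissions $g^\alpha_{s_i,\eta_i}$ and no traps. Put

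$$F=F_{a,\sigma},\qquad Z_0=F_{a,1},\qquad Z_1=F_{a',1}.$$

Then $Z_0(u)$ is the expected weight $K_b(u-X)$ of an ordinary window, and $Z_1(u)$ is that of a window of decoys. The law of the query is within $4d\rho\to0$ of $F$ in total variation. In statements about $U$ alone, we may therefore assume that $U=(U^1,\dots,U^d)$ has density $F$.

*Step 1: ordinary windows fit the query badly.* Under $F_{\alpha,\tau}$, the Riemann–Lebesgue lemma shows that the mean of $\omega(U^t)$ given the hidden variables is $\frac12\alpha\eta_te^{-\tau^2/2}+o(1)$. A product of $m+1$ consecutive $\eta_t$ has conditional mean zero unless those times form one episode. So the mean of

$$\frac1{d-m}\sum_{t=1}^{d-m}\omega(U^t)\cdots\omega(U^{t+m})$$

tends to $p\,(\frac12\alpha e^{-\tau^2/2})^{m+1}$, where $p>0$ is the probability that a sign episode starts at a given time. Since $\sigma\ne1$, the limits under $F$ and $Z_0$ differ.

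The summands are bounded, and their range of dependence does not depend on $N$. Hoeffding's inequality, applied along residue classes, gives a constant $c\in(0,1]$ and sets $B$ with $\int_BF\to1$ and $\int_BZ_0=O(e^{-3cd})$. By Markov's inequality,

$$Z_0(U)\le e^{-2cd}F(U)\quad\text{whp}.\tag{2}$$

*Step 2: decoys fit it well.* Both $F$ and $Z_1$ are mixtures of product densities, with the same law of the hidden variables. For a hidden value $(s,\eta)$, both corresponding factors equal

$$g_s(u)\Big(1+\tfrac14e^{-(1+\sigma^2)/2}\,\eta\,\omega(u)\Big)+o(1),$$

uniformly on compact subsets of the open cube. Let $\lambda(u)$ be the maximum over $(s,\eta)$ of the positive part of the log-ratio of the factor of $F$ to that of $Z_1$. Then $\lambda(U^1)\to0$ in probability.

The factor of $F$ is at most $2\Lambda$. Integrating over a subcube of side $b$ containing the noiseless observation shows that the factor of $Z_1$ at $U^1$ is at least

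$$(2\Lambda)^{-1}(2\pi)^{-k/2}\exp\big(-(\sigma|\xi^1|+\sqrt k)^2/2\big).$$

So $\lambda(U^1)\le C(1+|\xi^1|^2)$, and $\mathbb E\lambda(U^1)\to0$. Since $F(U)\le Z_1(U)\exp\sum_t\lambda(U^t)$,

$$Z_1(U)\ge e^{-cd/2}F(U)\quad\text{whp}.\tag{3}$$

*Step 3: guards force alignment.* Let $\kappa=2\Lambda\,(K_b*\nu)/(K_b*\mathbb I_{\mathcal Z})$. Replacing an ordinary or decoy emission at position $t$ by a guard multiplies the expected weight by at most $\kappa(U^t)$. Guards come in runs of length at least $d$, so within a window they occupy a prefix, a suffix, or both. Put

$$H=\sum_{j=1}^d\Big(\prod_{t\le j}\kappa(U^t)+\prod_{t>d-j}\kappa(U^t)\Big).$$

The function $\kappa$ is bounded uniformly in $N$, and $\kappa(z+\sigma b\xi^1)\to2\Lambda\nu(z)$ for interior $z$. For large $N$, the choice of $\nu$ thus bounds the mean of $\sqrt{\kappa(U^t)}$ given the hidden variables by $\varepsilon/10$. Conditional independence gives

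$$\mathbb E\sqrt H\le2\sum_{j\ge1}(\varepsilon/10)^j\le2\varepsilon/9,\qquad\text{so}\qquad\mathbb P[H>1/4]\le4\varepsilon/9.$$

Let $\pi_0\sim\rho$ be the probability that a trap starts at a given time. Under $P'$, define

$$Z(u)=\mathbb E\,w_i(u),\qquad Z_A(u)=\mathbb E\big[w_i(u)\,\mathbb I[z_{i+1}\in A]\big].$$

At $u=U$, windows without decoys contribute at most $(1+H)^2Z_0$ to $Z$. Windows with both decoys and guards contribute at most $\pi_0HZ_1$. Windows made entirely of decoys contribute $\pi_0Z_1$, and each is followed by a guard. By (2) and (3), with probability at least $1-4\varepsilon/9-o(1)$,

$$\frac{Z_A(U)}{Z(U)}\ge\frac{0.9\,\pi_0Z_1(U)}{1.25\,\pi_0Z_1(U)+2Z_0(U)}\ge0.7.\tag{4}$$

*Step 4: the sample is large enough.* By the law of large numbers for finitely dependent variables, whp $|U|^2\le2D$ and at least half of the $U^t$ lie in $[-\gamma,2\gamma]^k$. Bounding the indicator of this set by $e^{2D-|u|^2}$ shows that its volume is at most

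$$e^{2D}\,2^d\,(3\gamma)^{D/2}\pi^{D/2}\le(46\sqrt\gamma)^D.$$

Hence $F(U)\ge e^{-d}(46\sqrt\gamma)^{-D}$ whp. With (3), this gives

$$Z(U)\ge\pi_0Z_1(U)\ge e^{-3d}(46\sqrt\gamma)^{-D}\ge(0.93\,\theta_0)^{-D}\quad\text{whp}.$$

Every weight is at most $b^{-D}\le N\theta_0^{-D}$. Therefore $d\,b^{-D}/(NZ(U))\to0$ in probability.

For large $N$, the pairs $(X_i,z_{i+1})$ are $7d$-dependent, and those with $i<N-7d$ are jointly independent of $U$. Also $d=o(\log N)$. Given $U$, the total weight of these pairs has mean $(1+o(1))NZ(U)$ and variance $O(dNb^{-D}Z(U))$. The remaining pairs have total weight at most $7d\,b^{-D}$.

By Chebyshev's inequality, $\sum_iw_i(U)=NZ(U)(1+o_P(1))$. In the same way,

$$\sum_iw_i(U)\,\mathbb I[z_{i+1}\in A]=NZ_A(U)+o_P(NZ(U)).$$

Claim 3 follows from (4). ∎

*Proof of Theorem 3.* Let $P_0$ be i.i.d. with a smooth positive density that gives mass at least $1-\delta/8$ to $[0,\gamma]^k$. Put $N_0=1$. Obtain $P_j$ and $N_j$ from $P_{j-1}$ by Lemma 3, with $m=N_{j-1}$ and $\varepsilon=\varepsilon_j$. Choose $\varepsilon_1\le\delta/16$ and $\varepsilon_{j+1}\le\varepsilon_j/2$. Also take $\varepsilon_j$ smaller than a quarter of the minimum density of $z_1^m$ under $P_{j-1}$. The mass of $[0,\gamma]^k$ stays at least $1-\delta/4$, so the lemma applies at every stage.

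By claim 1, each block density converges with all its derivatives to a positive limit. These limits define a stationary process $P$. Coefficients computed on finite blocks pass to the limit, and an observed process has β-coefficients no larger than those of its hidden process. So claim 2 bounds $\beta(t)$ under $P$ by $\sum_{i>j}\varepsilon_i$ once $t$ exceeds the hidden range of dependence of $P_j$. Hence $P$ is regular.

The laws of $z_1^{N_j}$ under $P$ and $P_j$ differ by at most $\varepsilon_j$. By claim 3, the learner predicts "$z\in A$" at time $N_j$ with $P$-probability at least $1-2\varepsilon_j$. On this event its excess risk is at least $1-2P[z_{N_j+1}\in A\mid z_1^{N_j}]$. Since $P[z_1\in A]\le\delta/4$, we obtain $\mathbb E\,\mathcal E_{N_j}\ge1-2\varepsilon_j-\delta/2$. ∎

*Proof of Theorem 4.* It suffices to find $c>0$ such that, along a subsequence,

$$\mathbb P[\max_iW_i\ge c]\ge c.\tag{5}$$

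To see this, divide $\mathcal Z$ into $L>2/c$ slabs $I_1,\dots,I_L$ of equal volume. Take one hypothesis with loss $\mathbb I[z\notin I_j]$ for each slab, and one with constant loss $1-2/L$. The constant hypothesis is better than all others by $1/L$, but it is not selected on the event in (5).

Pass to a subsequence on which $\theta_N\le\chi\theta_*$ for some $\chi\in(0,1)$, and on which $N^{1/D}$ either diverges or is bounded.

We use two facts. First, a ball of radius $r$ in $\mathbb R^p$ has volume at most $(2\pi e\,r^2/p)^{p/2}$. Second, call a random vector *triangular* if each of its $k$-dimensional blocks equals $\pm z_t$ plus a function of $\xi$ and later observations, with a different $t$ for each block. Revealing the observations backwards in time shows that every subvector of a triangular vector has density at most one.

*Case 1: $N^{1/D}\to\infty$.* The $n_0=N-2d+1$ *early* windows, those with $i\le N-d$, are independent of $U$. Let $V(r)$ be the volume of the points of $[0,1]^D$ within distance $r$ of $U$, and define $r_0$ by $n_0V(r_0)=1$. The volume bound gives $r_0\ge b\sqrt D/\chi$. A subcube of volume $1/n_0$ containing $X_N$ shows that whp

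$$r_0\le\bar r:=\sqrt D\,(n_0^{-1/D}+2\sigma b)=o(\sqrt D).$$

Balls of radius $2\bar r$ in dimensions between $D/2$ and $D$ therefore have volume $o(1/d)$.

Let $Q$ count the early windows within distance $r_0$ of $U$, so that $\mathbb E[Q\mid U]=1$. For $1\le s\le d/2$, the vectors $(U^t-U^{t+s})_{t\le d-s}$ are triangular, so whp all have norm above $2\bar r$. In that case two windows at such a shift cannot both be counted. At shifts $d/2<s<d$, the later window contains $s$ fresh observations, so its conditional probability of being counted is $o(1/d)$. Windows at larger shifts are independent. Thus whp

$$\mathbb E[Q^2\mid U]\le2+o(1),\qquad\mathbb P[Q\ge1\mid U]\ge1/3.$$

Let $\Delta$ be the distance from $U$ to the cube. Then $\mathbb E\Delta^2=O(Db^3)$, so whp $r_0-\Delta\ge b\sqrt D$. For $r\ge r_0$, contract the set defining $V(r)$ towards the point of the cube nearest to $U$, by the factor $(r_0-\Delta)/(r-\Delta)$. Its image lies in the set defining $V(r_0)$. Hence

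$$n_0V(r)\le\Big(\frac{r-\Delta}{r_0-\Delta}\Big)^D\le\exp\frac{\sqrt D\,(r-r_0)}b\le\exp\Big(\chi\,\frac{r^2-r_0^2}{2b^2}\Big).$$

The weights $W_i$ are proportional to $v_i=\exp((r_0^2-|X_i-U|^2)/(2b^2))$, and the last bound gives

$$\mathbb E\Big[\sum_{i\le N-d}\min\{v_i,1\}\ \Big|\ U\Big]\le\int_0^1t^{-\chi}\,dt=\frac1{1-\chi}.$$

For each of the other $d-1$ windows, $X_i-U$ is triangular. So whp they all lie farther than $2\bar r$ from $U$, and their $v_i$ sum to at most $de^{-D}\le1$.

With probability at least $1/6-o(1)$, we therefore have both $\max_iv_i\ge1$ and $\sum_i\min\{v_i,1\}\le1+6/(1-\chi)$. On this event $1/\max_iW_i\le1+6/(1-\chi)$, which proves (5).

*Case 2: $N^{1/D}$ is bounded.* We use an integration by parts familiar from the theory of spin glasses. Let $e_i=\frac12|X_i-U|^2$, and let $\langle\cdot\rangle$ denote averaging over $i$ with weights $W_i$. For $N-d<t\le N$ and $s=N-i$,

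$$\nabla_{z_t}e_i=(z_t+\sigma b\xi^t-z_{t-s})+(z_t-z_{t+s}-\sigma b\xi^{t+s})\,\mathbb I[t+s\le N],\tag{6}$$

where $\xi^t$ is the noise attached to $z_t$. Let $x$ range over the $D$ scalar coordinates of $X_N$. By (6), $\partial_x^2e_i\le2$ and $\sum_x|\partial_xe_i|\le2D+2\sigma b\|\xi\|_1$. Differentiating the weights gives

$$\langle(\partial_xe)^2\rangle-\langle\partial_xe\rangle^2=b^2\big(\langle\partial_x^2e\rangle-\partial_x\langle\partial_xe\rangle\big).$$

Multiply by $x(1-x)$, integrate by parts in $x$ and sum over coordinates. For two indices $J,J'$ drawn independently from the weights, we obtain

$$\mathbb E\sum_xx(1-x)\,(\partial_xe_J-\partial_xe_{J'})^2=O(b^2D).$$

Whp at least $3D/4$ coordinates lie in $[0.1,0.9]$. So for some constant $C$, with probability at least $3/4-o(1)$, we have $|\partial_xe_J-\partial_xe_{J'}|\le Cb$ in at least $D/2$ coordinates.

For fixed $i\ne j$, the difference of the two gradients is triangular by (6). The probability that some pair of distinct indices has this property is thus at most $N^22^D(2Cb)^{D/2}\to0$. Consequently

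$$\mathbb E\max_iW_i\ge\mathbb P[J=J']\ge3/4-o(1),$$

which proves (5). ∎

## 5 Discussions

The failure in Theorem 3 is not caused by truncating the history. Its proof gives the same bound for the risk conditioned on the last $d_N$ observations. Nor is it caused by too few matches, since it covers schedules with $\theta_N\to\infty$. The process does have to depend on the schedule: for any one regular process and finite class, a diagonal argument applied to fixed-$d$ consistency produces a schedule that works.

The threshold has a simple meaning. The kernel noise is concentrated on a set of volume $(\sqrt{2\pi e}\,b)^D$, up to subexponential factors, and $\theta_N>\theta_*$ says that $N$ times this volume exceeds the volume of the cube. In particular, a universally consistent schedule must have $d=o(\log N)$.

The correction costs one Gaussian vector per step. If a deterministic method is preferred, the normalized weights can be averaged over $\xi$. By Jensen's inequality, Theorem 1 and the bound of Theorem 2(a) remain valid for the averaged estimator.

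The noise also preserves the usual nonparametric rate, up to a logarithm. If $r_i$ is a Lipschitz function of $X_i$ for a fixed $d$, Theorem 2(a) bounds the time-averaged mean squared error by $O(b^2+b^{-D}\log N/N)$, with no dependence on a mixing rate or a density.

## 6 Conclusion and possible extensions

Kernel-based conditional risk minimization cannot be made consistent for all regular processes merely by scheduling a growing history. With query noise equal to the bandwidth, and with no other fixed multiple of it, it becomes consistent for all stationary processes.

We have not decided the boundary case $\sigma=1$, $\liminf\theta_N=\theta_*$. Our counterexample does not have a prescribed mixing rate, so it remains possible that the original estimator is consistent for all regular, exponentially mixing processes. The negative results also concern preset schedules, and leave open choices of $d$ and $b$ made by cross-validation.

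Finally, Lemmas 1 and 2 use only that the kernel is positive and is the conditional density of the query. They therefore apply to other similarity measures that can be sampled from, including those with lag-dependent bandwidths.
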